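# Wasserstein-1/Wasserstein-2 proximal flows are normalizing flows: optimal regularity via a Monge–Ampère free boundary problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal W_1\oplus\mathcal W_2$ generative flows of Gu, Katsoulakis, Rey-Bellet and Zhang are trained without ever being inverted, and their analysis assumes that a mean-field game has a smooth solution. We ask whether the optimal flow is invertible, and how the Wasserstein-1 proximal affects its smoothness. For positive, locally Lipschitz densities in any dimension, we prove that the optimal generator is a locally bi-Lipschitz homeomorphism and that the Hamilton–Jacobi equation has a classical solution with locally Lipschitz derivatives. On the torus, the bi-Lipschitz constant is independent of both proximal weights. This regularity is optimal. Moreover, for analytic data on the torus, a smooth solution exists exactly when the Wasserstein-1 proximal moves no mass. The proof shows that this proximal acts only where the generator has bounded distortion, and then establishes a $C^{1,1}$ estimate for Monge–Ampère equations that hold only where the Hessian is large. It also gives $C^{1,1}$ regularity of Kantorovich potentials for the Huber cost.

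## 1 Introduction

A continuous normalizing flow [1] carries a reference distribution $\rho_0$ towards a target $\pi$ along an ODE. A Lipschitz velocity field makes the flow invertible and gives the generated distribution a density. Gu, Katsoulakis, Rey-Bellet and Zhang [2] select a flow by solving

$$\inf_{\rho_T}\Big\{D_f^{\Gamma_L}(\rho_T\|\pi)+\frac1{2\tau}\mathcal W_2^2(\rho_0,\rho_T)\Big\},\qquad \tau=\frac T\lambda,\tag{1}$$

where $D_f^{\Gamma_L}$ is the Wasserstein-1 proximal of an $f$-divergence, with weight $L$. The optimality conditions form the mean-field game (MFG)

$$-\partial_tU+\frac{|\nabla U|^2}{2\lambda}=0,\qquad \partial_t\rho-\nabla\cdot\Big(\rho\frac{\nabla U}\lambda\Big)=0,\qquad \rho(\cdot,0)=\rho_0,\quad U(\cdot,T)=\phi,\tag{2}$$

where $\phi$ is an optimal $L$-Lipschitz discriminator between $\rho(\cdot,T)$ and $\pi$. They prove that smooth solutions on the torus are unique, and leave the existence of classical solutions open [2, Theorem 4.2 and Remark 4.1].

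In this paper we ask: **is the optimal $\mathcal W_1\oplus\mathcal W_2$ flow a normalizing flow, and exactly how smooth is it?** Two difficulties arise. (a) The generator is the Brenier map onto $\rho_T$, but the terminal cost is finite on singular measures, so it gives no evident bound on the density of $\rho_T$. (b) The Monge–Ampère equation linking the generator to $\pi$ is available only on the unknown set $\{|\nabla\phi|<L\}$. Elsewhere it is replaced by the eikonal equation of Monge's problem.

We overcome both by following the Hessian of $\phi$ along Wasserstein-1 transport rays. Where this Hessian is large, the generated density increases along a ray faster than the direction of transport permits. The Wasserstein-1 proximal must therefore be inactive there, and we show that this suffices to bound the Hessian everywhere.

### 1.1 Contributions

- For positive, locally Lipschitz densities on $\mathbb R^d$ or $\mathbb T^d$, the optimal flow is locally **bi-Lipschitz** and $U$ is a **classical solution** of class $C^{1,1}_{\rm loc}$ (Theorem 3.1). This covers a Gaussian reference and a Gaussian-smoothed data distribution. On $\mathbb T^d$ the bi-Lipschitz constant does not depend on $L$, $\lambda$ or $T$.
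- We prove a $C^{1,1}$ estimate for Monge–Ampère equations imposed **only where the Hessian is large** (Theorem 3.3).
- The regularity is **optimal** (Theorem 4.1). Analytic data can produce a discontinuous generated density. For analytic data on $\mathbb T^d$, the smoothness hypothesis of [2] holds only when the Wasserstein-1 proximal is inactive. For targets supported on a compact lower-dimensional manifold, it always fails.

### 1.2 Related work

Lipschitz-regularized divergences are developed in [3], and general transport proximals in [4]. Without the $\mathcal W_1$ proximal, (1) is an unbalanced transport problem with quadratic cost. Such problems inherit Caffarelli's regularity theory [5]. With the proximal, the cost becomes the Huber cost, which is neither $C^2$ nor twisted, so the Ma–Trudinger–Wang theory does not apply. For the Huber cost, [6] proves that potentials are Lipschitz and unique and that optimal maps exist. Remark 3.1 gains a full derivative for regular densities. Li, Santambrogio and Wang [7] treat the smooth costs $\sqrt{\varepsilon^2+|x-y|^2}$. They bound the eigenvalues of the Jacobian of the optimal map locally uniformly in $\varepsilon$, and show that its Lipschitz constant can blow up.

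Our proof uses several earlier ideas. Mass balance along transport rays is classical [8, 9]. Our Jacobian bounds are analogous to the Brezis–Stampacchia bound on the Laplacian under a gradient constraint [10].

The closest results to Theorem 3.3 concern unconstrained free boundary problems. Andersson, Lindgren and Shahgholian [11] found that either the Hessian stays bounded or the set where the equation fails thins out geometrically. This dichotomy was extended to uniformly elliptic operators in [12, 13]; see also [14] on elliptic equations imposed where the Hessian is large. For the Monge–Ampère operator, uniform ellipticity is the very thing to be proved. We obtain the dichotomy from an affine-invariant $L^1$ estimate and insert it into the iteration of Jian and Wang [15]. The $L^1$ estimate uses the integration by parts of [16]. The gradient bound in Section 3.3 follows the maximum principle approach to JKO steps, as in [17].

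## 2 Wasserstein proximals and their optimality conditions

Let $\Omega$ be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We call a density *regular* if it is positive and locally Lipschitz. Throughout, $\rho_0\in\mathcal P_2(\Omega)$ has a regular density and $\pi\in\mathcal P_1(\Omega)$. We use the same symbol for a measure and its density.

We assume that $f\in C^2(0,\infty)$, $f''>0$, $f(1)=0$ and $f'(0^+)=-\infty$. This includes the KL divergence and the reverse KL divergence used in the experiments of [2]. Put

$$b=f'(\infty)\in(-\infty,\infty],\qquad r=(f')^{-1}=(f^\star)':(-\infty,b)\to(0,\infty).$$

As usual, $D_f(\sigma\|\pi)$ charges $b$ per unit mass of the singular part of $\sigma$. Let $\Gamma_L$ denote the $L$-Lipschitz functions. For $\rho\in\mathcal P_1(\Omega)$ we have the duality formula

$$D_f^{\Gamma_L}(\rho\|\pi)=\min_{\sigma\in\mathcal P_1(\operatorname{supp}\pi)}\{D_f(\sigma\|\pi)+L\,\mathcal W_1(\rho,\sigma)\}=\sup_{\phi\in\Gamma_L}\{\mathbb E_\rho[\phi]-\mathbb E_\pi[f^\star(\phi)]\};\tag{3}$$

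see [3], and [18, Theorem 4.11] for general $f$. The minimum is attained by tightness and lower semicontinuity. Define

$$Q\phi(x)=\min_y\Big\{\phi(y)+\frac{|x-y|^2}{2\tau}\Big\},\qquad J(\phi)=\mathbb E_{\rho_0}[Q\phi]-\mathbb E_\pi[f^\star(\phi)].$$

For $\phi\in\Gamma_L$, the minimizers lie within $2L\tau$ of $x$ and $Q\phi$ is Lipschitz. Wherever $Q\phi$ is differentiable, the minimizer is unique and equals $G(x)=x-\tau\nabla Q\phi(x)$. The next lemma is routine convex duality, included to keep the paper self-contained.

**Lemma 2.1 (Optimality conditions).** *The functional $J$ has a maximizer $\phi\in\Gamma_L$. For any maximizer, $\rho_T=G_\#\rho_0$ is the unique minimizer of (1). Let $\sigma$ be optimal in (3) for $\rho_T$. There are random variables $X\sim\rho_0$, $Y=G(X)$ and $Z\sim\sigma$ such that, almost surely,*

$$\phi(Y)-\phi(Z)=L|Y-Z|,\qquad \phi(Z)+L|Y-Z|+\frac{|X-Y|^2}{2\tau}=Q\phi(X)\le\phi(X).\tag{4}$$

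*If $\pi$ has a regular density, then $\phi$ is unique, $\phi<b$ everywhere, and $\sigma=r(\phi)\pi$ is regular.*

*Proof.* The bounds $Q\phi\le\phi$ and $f^\star(s)\ge ts-f(t)$ give $J(\phi)\le(1-t)\phi(0)+C$ for $t=\frac12$ and $t=2$. Maximizing sequences are therefore locally bounded. The Arzelà–Ascoli theorem and Fatou's lemma give a maximizer $\phi$.

For $\psi\in\Gamma_L$, the right derivative of $Q((1-\varepsilon)\phi+\varepsilon\psi)(x)$ at $\varepsilon=0$ is $(\psi-\phi)(G(x))$ whenever the minimizer is unique. Dominated convergence, maximality of $\phi$ and convexity of $f^\star$ give

$$\mathbb E_{\rho_T}[\psi-\phi]\le\mathbb E_\pi[f^\star(\psi)-f^\star(\phi)].$$

Thus $\phi$ attains the supremum in (3) for $\rho_T$. For any coupling $(X,Y')$ of $\rho_0$ with a measure $\rho$,

$$D_f^{\Gamma_L}(\rho\|\pi)+\frac{\mathbb E|X-Y'|^2}{2\tau}\ge\mathbb E\Big[\phi(Y')+\frac{|X-Y'|^2}{2\tau}\Big]-\mathbb E_\pi[f^\star(\phi)]\ge J(\phi),$$

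with equality throughout exactly when $Y'=G(X)$. This proves the claim about (1).

The two inequalities

$$\mathbb E_{\rho_T}[\phi]-\mathbb E_\sigma[\phi]\le L\,\mathcal W_1(\rho_T,\sigma),\qquad \mathbb E_\sigma[\phi]-\mathbb E_\pi[f^\star(\phi)]\le D_f(\sigma\|\pi)$$

add up to an equality, so both are equalities. The first gives (4), with $(Y,Z)$ an optimal $\mathcal W_1$ coupling. The second shows that $\phi<b$ holds $\pi$-a.e., that the absolutely continuous part of $\sigma$ is $r(\phi)\pi$, and that its singular part is carried by $\{\phi=b\}$.

Now let $\pi$ be regular. Then $\phi\le b$ everywhere, and $\phi$ is unique by strict convexity of $f^\star$. Suppose that $\phi(y_0)=b<\infty$. For small $t>0$, put $E=\{\phi>b-t\}$ and $\delta=t/L+\sqrt{2\tau t}$. By (4), $Z\in E$ implies $X\in E$ and $|X-Z|\le\delta$. For balls centered at $y_0$ and $s+\delta\le1$, it follows that

$$r(b-t)\,\pi(E\cap B_s)\le\sigma(E\cap B_s)\le\rho_0(E\cap B_{s+\delta})\le C\,\pi(E\cap B_{s+\delta}).$$

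For small $t$ we have $r(b-t)\ge2C$. Since $B_{t/L}\subset E$, iteration gives $1\ge c\,2^{1/\delta}t^d$. This is impossible as $t\to0$. ∎

We call $G$ the *generator* and $\phi$ the *discriminator*. By the Benamou–Brenier formula, the optimal flow moves $x$ to $G(x)$ at constant velocity. We say that the $\mathcal W_1$ proximal is *inactive* if $\rho_T=\sigma$.

## 3 $\mathcal W_1\oplus\mathcal W_2$ generative flows are bi-Lipschitz

In this section $\pi$ has a regular density. We identify functions and measures on $\mathbb T^d$ with their periodic lifts, and set

$$\Phi(y)=\tfrac12|y|^2+\tau\phi(y),\qquad \ell=\tau\operatorname{Lip}(\phi)\le L\tau.$$

**Theorem 3.1 (Regularity of the optimal flow).** *Let $\rho_0$ and $\pi$ have regular densities, and let $L,\lambda,T>0$.*

1. **The generator is bi-Lipschitz.** *We have $\Phi\in C^{1,1}_{\rm loc}(\mathbb R^d)$, and on each ball there is a constant $C$ such that*
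$$C^{-1}I\le D^2\Phi\le CI\quad\text{a.e.}\tag{5}$$
*The generator $G=(\nabla\Phi)^{-1}$ is a locally bi-Lipschitz homeomorphism.*

2. **The Hamilton–Jacobi equation has a classical solution.** *The function*
$$U(x,t)=\min_y\Big\{\phi(y)+\frac{\lambda|x-y|^2}{2(T-t)}\Big\},\qquad U(\cdot,T)=\phi,$$
*belongs to $C^{1,1}_{\rm loc}(\Omega\times[0,T])$ and solves the first equation of (2) at every point. The velocity $v=-\nabla U/\lambda$ generates the optimal flow, whose law solves the continuity equation weakly.*

3. **On the torus the bounds do not depend on the weights.** *If $\Omega=\mathbb T^d$, then (5) and $\operatorname{Lip}(v(\cdot,t))\le C/T$ hold globally, with $C$ depending only on $d$, $f$, $\operatorname{Lip}(\log\rho_0)$ and $\operatorname{Lip}(\log\pi)$.*

The proof has two parts. Section 3.1 derives an equation for $\Phi$ on the set where its Hessian is large. Section 3.2 shows that such an equation bounds the Hessian.

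### 3.1 The Wasserstein-1 proximal acts only where the distortion is bounded

Write $y\succeq z$ if $\phi(y)-\phi(z)=L|y-z|$. This relation is closed and transitive. By (4), it carries a measure $\gamma$ with marginals $\rho_T$ and $\sigma$. In the periodic case, we obtain $\gamma$ by lifting each pair $(Y,Z)$ to a closest pair and summing over simultaneous integer translations.

Call a Borel set $E$ *forward closed* if $y\in E$ and $y\succeq z$ imply $z\in E$. Call it *backward closed* if $z\in E$ and $y\succeq z$ imply $y\in E$. The existence of $\gamma$ gives

$$\rho_T(E)\le\sigma(E)\ \text{ for forward closed }E,\qquad \rho_T(E)\ge\sigma(E)\ \text{ for backward closed }E.\tag{6}$$

Suppose that $y\succeq z$ and $s=|y-z|>0$, so that $\ell=L\tau$. Put $n=(y-z)/s$. The Lipschitz bound and the inequality $|sn+e|\le s+n\cdot e+|e|^2/(2s)$ give, for all $e,e'\in\mathbb R^d$,

$$\tau[\phi(y+e)-\phi(y)]-\tau[\phi(z+e')-\phi(z)]\le\ell\,n\cdot(e-e')+\frac\ell{2s}|e-e'|^2.\tag{7}$$

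A convex function has a second-order expansion at almost every point. We call these *Alexandrov points*, and $D^2$ denotes the Hessian there. The absolutely continuous part of the Monge–Ampère measure $E\mapsto|\partial\Phi(E)|$ has density $\det D^2\Phi$ [19]. We write $\mu_{\min}$ and $\mu_{\max}$ for extreme eigenvalues.

**Theorem 3.2 (The equation holds where the Hessian is large).** *The function $\Phi$ is convex. Its Monge–Ampère measure is absolutely continuous, with density $m=\det D^2\Phi$, and $\rho_T=\rho_0(\nabla\Phi)\,m$.*

*Put $g=\sigma/\rho_0(\nabla\Phi)$. Given a ball $B$, let $A$ be the sum of the Lipschitz constants of $\log\sigma$ and $\log\rho_0$ on its $2\ell$-neighborhood, and let $K=\max\{5,8\ell A\}$. Then, almost everywhere in $B$,*

$$\mu_{\max}(D^2\Phi)>K\ \Longrightarrow\ m\le g,\qquad \mu_{\min}(D^2\Phi)<1/K\ \Longrightarrow\ m\ge g.\tag{8}$$

*Consequently there is $\Lambda$, depending only on $d$, $K$ and the bounds for $g$ and $1/g$ on $B$, such that*

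$$\Lambda^{-1}\le m\le\Lambda\ \text{ a.e. in }B,\qquad m=g\ \text{ a.e. in }B\cap\{\|D^2\Phi\|>\Lambda\}.\tag{9}$$

We first show that a large distortion makes the Jacobian grow quickly along a ray.

**Lemma 3.1 (Growth of the Jacobian).** *Suppose that $\Phi$ is convex. Let $y\succeq z$ be distinct Alexandrov points with Hessians $H_y,H_z$, and let $K\ge5$. If $\mu_{\max}(H_y)>K$ or $\mu_{\min}(H_z)<1/K$, then*

$$s=|y-z|\le\frac{2\ell}K,\qquad\nabla\Phi(y)-\nabla\Phi(z)=y-z,\qquad\det H_z\ge e^{Ks/(8\ell)}\det H_y.$$

*Proof.* The first-order terms of (7) give $\nabla\phi(y)=\nabla\phi(z)=Ln$, which proves the second assertion. Put $M=H_y-I\ge-I$ and $\varepsilon=\min\{s/\ell,1/2\}$. The second-order terms give

$$Me\cdot e-(H_z-I)e'\cdot e'\le\frac\ell s|e-e'|^2\le\frac1\varepsilon|e-e'|^2.$$

Taking $e'=0$ yields $M\le(\ell/s)I$. Taking $e=(I+\varepsilon M)e'$ yields $H_z-I\ge M+\varepsilon M^2(I+\varepsilon M)$. Hence

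$$H_z\ge H_y+\frac\varepsilon2(H_y-I)^2\ge\frac\varepsilon2I.\tag{10}$$

If $\mu_{\max}(H_y)>K$, then $s/\ell\le1/(K-1)\le2/K$. If $\mu_{\min}(H_z)<1/K$, then (10) gives $\varepsilon<2/K<1/2$ and $\mu_{\min}(H_y)<1/K$. In both cases $\varepsilon=s/\ell\le2/K$, and $H_y$ has an eigenvalue $\mu\notin[1/K,K]$.

We may assume $\det H_y>0$. Then $(\mu-1)^2/\mu\ge(K-1)^2/K\ge K/2$, so (10) gives

$$\det H_z\ge(1+\varepsilon K/4)\det H_y\ge e^{\varepsilon K/8}\det H_y.\qquad∎$$

*Proof of Theorem 3.2.* **Convexity.** For $\gamma$-a.e. $(y,z)$, the point $y$ minimizes $\phi+|x-\cdot|^2/(2\tau)$ for some $x$. Taking $e'=e$ in (7),

$$\tau[\phi(z+e)-\phi(z)]\ge\tau[\phi(y+e)-\phi(y)]\ge(x-y)\cdot e-\tfrac12|e|^2.$$

Thus $\Phi$ has a supporting hyperplane at $z$. Such points are dense because $\sigma>0$, so the continuous function $\Phi$ is convex. It follows that $y$ is a minimizer for $x$ exactly when $x\in\partial\Phi(y)$. Therefore

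$$\rho_T(E)=\rho_0(\partial\Phi(E)),\qquad\partial\Phi(y)\subset\overline B_\ell(y).\tag{11}$$

**Absolute continuity.** Let $R_j$ be the closed set of points $y$ such that $y\succeq z$ for some $z$ with $|y-z|=1/j$. Put $C_j=1+\ell j$. By convexity and (7) with $e'=0$, the function $\Phi$ is differentiable at each $y\in R_j$, and

$$0\le\Phi(y+e)-\Phi(y)-\nabla\Phi(y)\cdot e\le\tfrac12C_j|e|^2\quad\text{for all }e.$$

For $y,y'\in R_j$, these inequalities give

$$(\nabla\Phi(y)-\nabla\Phi(y'))\cdot e\le\tfrac12C_j\big(|e|^2+|y-y'|^2\big).$$

Taking $|e|=|y-y'|$ shows that $\nabla\Phi$ is Lipschitz on $R_j$.

Let $E$ be Lebesgue-null. Then $\nabla\Phi(E\cap R_j)$ is null, so $\rho_T(E\cap R_j)=0$ by (11). A point outside $\bigcup_jR_j$ satisfies $y\succeq z$ only for $z=y$. Hence $E\setminus\bigcup_jR_j$ is forward closed, and it is $\rho_T$-null by (6). So $\rho_T$ is absolutely continuous. Since $\rho_0$ is positive and continuous, (11) shows that the Monge–Ampère measure is absolutely continuous too, and that $\rho_T=\rho_0(\nabla\Phi)m$. In particular,

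$$\rho_T/\sigma=m/g.$$

**Proof of (8).** Let $y,z$ be as in Lemma 3.1, with one of them in $B$. That lemma and (11) give $|\log g(y)-\log g(z)|\le As$. Since $K\ge8\ell A$, we obtain

$$\frac{m(z)}{g(z)}\ge\frac{m(y)}{g(y)}.\tag{12}$$

Suppose that the first implication in (8) fails. Choose a compact set $E_0\subset B$ of positive measure, consisting of Alexandrov points where $\mu_{\max}>K$ and $m>g$. The set

$$E=\{z:\ y\succeq z\text{ for some }y\in E_0\}$$

is closed, is forward closed, and contains $E_0$. By Lemma 3.1 and (12), almost every point of $E$ lies within $\ell$ of $E_0$ and satisfies $m>g$. Hence $\sigma(E)<\rho_T(E)<\infty$, contradicting (6).

If the second implication fails, choose $E_0$ in the same way with $\mu_{\min}<1/K$ and $m<g$. The set $E=\{y:\ y\succeq z\text{ for some }z\in E_0\}$ is backward closed. Lemma 3.1 and (12) now give $\rho_T(E)<\sigma(E)<\infty$, again contradicting (6).

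**Proof of (9).** By (8),

$$\min\{K^{-d},\inf_Bg\}\le m\le\Lambda_1:=\max\{K^d,\sup_Bg\}.$$

If $\mu_{\max}>\Lambda_1K^{d-1}$, then $m\le\Lambda_1$ forces $\mu_{\min}<1/K$. Both implications in (8) then apply, so $m=g$. ∎

### 3.2 An equation on the set of large Hessians bounds the Hessian

Two-sided bounds on $\det D^2\Phi$ do not by themselves give $C^{1,1}$ regularity. The second property in (9) supplies what is missing. Throughout this subsection, Monge–Ampère equations are understood in the Alexandrov sense.

**Theorem 3.3 ($C^{1,1}$ estimate).** *Let $S$ be open and convex, with $B_{1/R}\subset S\subset B_R$. Let $w\in C(\overline S)$ be convex, with $w\ge w(0)=0$, $w=1$ on $\partial S$, and $\det D^2w=m\in[\Lambda^{-1},\Lambda]$. Suppose that for some $g_0\in[\Lambda^{-1},\Lambda]$ and $\alpha\in(0,1)$,*

$$|m(y)-g_0|\le\Lambda|y|^\alpha\quad\text{for a.e. }y\text{ with }\|D^2w(y)\|>\Lambda.$$

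*Then $w(y)\le C|y|^2$ on $S$, where $C=C(d,R,\Lambda,\alpha)$.*

We use three standard facts [20, Chapters 2–4]. Let $u$ be convex on a bounded convex domain $S$, constant on $\partial S$, and such that $\Lambda^{-1}\le\det D^2u\le\Lambda$.

- **(F1) Normalization.** Suppose that $u\ge u(0)=0$ and $u=h$ on $\partial S$. There is a matrix $N$ with $\det N=1$ such that the domain $\tilde S$ of $\tilde u(x)=u(\sqrt hNx)/h$ satisfies $B_c\subset\tilde S\subset B_C$ and $\operatorname{dist}(\{\tilde u<1/2\},\partial\tilde S)\ge c$. The constants depend only on $d,\Lambda$.
- **(F2) Pogorelov–Calabi estimates.** Suppose that $B_{1/R}\subset S\subset B_R$ and that $\det D^2u$ is constant. Then $u$ is smooth. At distance at least $\epsilon$ from $\partial S$, we have $C^{-1}I\le D^2u\le CI$ and $|D^3u|\le C$, with $C=C(d,R,\Lambda,\epsilon)$.
- **(F3) Caffarelli's estimates.** Suppose that $B_{1/R}\subset S\subset B_R$. Then $u$ is strictly convex and satisfies interior $C^{1,\alpha}$ estimates with the same dependence, where $\alpha=\alpha(d,\Lambda)$. Its Hessian is locally Hölder on any open set where $\det D^2u$ is Hölder.

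The iteration also needs a stability estimate that is linear in the $L^1$ error of the right-hand side.

**Lemma 3.2 (Stability).** *Let $S$ be a bounded convex domain. Let $w_1,w_2\in C(\overline S)$ be convex, vanish on $\partial S$, and satisfy $\det D^2w_i=m_i\in[\Lambda^{-1},\Lambda]$. Then, with $C=C(d,\Lambda,\operatorname{diam}S)$,*

$$\|w_1-w_2\|_{L^1}\le C\|m_1-m_2\|_{L^1},\qquad\|w_1-w_2\|_{L^\infty}\le C\|m_1-m_2\|_{L^1}^{1/d}.$$

*Proof.* By comparing both functions with the solution for $\max\{m_1,m_2\}$, we may assume $m_1\ge m_2$. Let $u$ solve $\det D^2u=m_1-m_2$ with zero boundary values. The comparison principle gives $w_2+u\le w_1\le w_2$. Alexandrov's maximum principle, applied to $u$, gives the second bound.

For the first bound, suppose initially that $S$ is smooth and uniformly convex and that $m_i\in C^\infty(\overline S)$. Then $w_i\in C^\infty(\overline S)$ [21]. The matrix $W=\operatorname{cof}D^2w_1$ is divergence-free. The arithmetic–geometric mean inequality gives

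$$W:D^2w_2\ge d\,m_1^{1-1/d}m_2^{1/d}\ge d\,m_2.$$

Integrating by parts twice,

$$d\int_S(w_2-w_1)m_1=\int_S(w_2-w_1)\,W:D^2w_1=\int_S|w_1|\,W:D^2(w_1-w_2)\le d\,\|w_1\|_\infty\int_S(m_1-m_2).$$

Since $\|w_1\|_\infty\le C$, this is the first bound. The general case follows by approximating $S$ and the $m_i$, preserving their order and bounds, and using the stability of Alexandrov solutions [20, Chapter 2]. ∎

*Proof of Theorem 3.3.* Constants depend only on $d,R,\Lambda,\alpha$. Put $S_k=\{w<2^{-k}\}$. Let $\psi_k$ solve $\det D^2\psi_k=g_0$ in $S_k$, with $\psi_k=w$ on $\partial S_k$. Define

$$P_k=D^2\psi_k(0),\qquad\delta_k=\frac1{|S_k|}\int_{S_k}|m-g_0|\le\Lambda.$$

Fix $k$, and let $N$ be the matrix given by (F1) for $w$ on $S_k$. Apply this one rescaling to $w,m,\psi_k,\psi_{k+1},S_k,S_{k+1}$, and denote the results by $\tilde w,\tilde m,\tilde\psi,\tilde\psi',\tilde S,\tilde S'$. Convexity gives $\tilde S'\supset\frac12\tilde S\supset B_{c/2}$. By (F1), $\tilde S'\subset\vartheta\tilde S$ for a fixed $\vartheta<1$, and hence $S_k\subset B_{R\vartheta^k}$. By (F2),

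$$C^{-1}I\le N^\top P_kN\le CI,\qquad\text{so}\qquad C^{-1}\|N^{-1}\|^2\le\|P_k\|\le C\|N^{-1}\|^2\le C\|N\|^{2d}.\tag{13}$$

**Step 1: $P_k$ changes slowly when $\delta_k$ is small.** Apply Lemma 3.2 on $\tilde S$ and on $\tilde S'$. It shows that $\tilde\psi$ and $\tilde\psi'$ are both within $C\delta_k^{1/d}$ of $\tilde w$. By (F2), their third derivatives are bounded on $B_{c/4}$. Interpolation gives $|D^2(\tilde\psi-\tilde\psi')(0)|\le C\delta_k^{1/(3d)}$. Together with (13), this yields

$$P_{k+1}\le\big(1+C\delta_k^{1/(3d)}\big)P_k.\tag{14}$$

**Step 2: $\delta_k$ decays when $P_k$ is large.** Let $\mathcal A$ be the image of $S_k\cap\{\|D^2w\|\le\Lambda\}$ under the rescaling. Where $\|D^2w\|\le\Lambda$, the bound $m\ge\Lambda^{-1}$ gives $D^2w\ge\Lambda^{-d}I$. Therefore

$$\operatorname{tr}D^2\tilde w\ge\Lambda^{-d}\|N\|^2\ge c\|P_k\|^{1/d}\quad\text{a.e. on }\mathcal A.\tag{15}$$

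Choose a smooth cutoff $0\le\eta\le1$ that equals $1$ on $\tilde S'$, is supported at a fixed distance from $\partial\tilde S$, and satisfies $|D^2\eta|\le C$. The matrix $\Psi=\operatorname{cof}D^2\tilde\psi$ is divergence-free. It satisfies $\Psi:D^2\tilde\psi=d\,g_0$, and $C^{-1}I\le\Psi\le CI$ on the support of $\eta$. The singular part of the distributional Hessian of $\tilde w$ is nonnegative. Hence, by Lemma 3.2,

$$\int\eta\,(\Psi:D^2\tilde w-d\,g_0)\le\int(\tilde w-\tilde\psi)\,\Psi:D^2\eta\le C\delta_k.$$

The arithmetic–geometric mean inequality gives $\Psi:D^2\tilde w-d\,g_0\ge-d|\tilde m-g_0|$ almost everywhere. On $\mathcal A\cap\tilde S'$ we use (15) instead. This yields

$$\big(c\|P_k\|^{1/d}-C\big)\,|\mathcal A\cap\tilde S'|\le C\delta_k.$$

Outside $\mathcal A$, the hypothesis gives $|\tilde m-g_0|\le C\vartheta^{\alpha k}$. Thus $\delta_{k+1}\le C|\mathcal A\cap\tilde S'|+C\vartheta^{\alpha k}$. Consequently there is a constant $\Theta$ such that

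$$\|P_k\|>\Theta\quad\Longrightarrow\quad\delta_{k+1}\le\tfrac12\delta_k+C\vartheta^{\alpha k}.\tag{16}$$

By (F2), we may also assume that $\|P_0\|\le\Theta$.

**Step 3: $P_k$ is bounded.** Suppose that $\|P_n\|>\Theta$, and let $j<n$ be the last index with $\|P_j\|\le\Theta$. Fix $\kappa$ with $\max\{1/2,\vartheta^\alpha\}<\kappa<1$. By (16), $\delta_k\le C\kappa^{k-j}$ for $j\le k\le n$. Then (14) gives

$$\|P_n\|\le\Theta\prod_{i\ge0}\big(1+C\kappa^{i/(3d)}\big)\le C.$$

By (13), $\|N^{-1}\|\le C$ at every scale. Hence $S_k\supset B_{c2^{-k/2}}$ for all $k$, which gives $w(y)\le C|y|^2$. ∎

### 3.3 Combining the two estimates

We now prove Theorem 3.1.

*Proof.* **Part 1.** For $y_0\in\mathbb R^d$ and $p\in\partial\Phi(y_0)$, put $w(e)=\Phi(y_0+e)-\Phi(y_0)-p\cdot e$. By (11),

$$\big|w(e)-\tfrac12|e|^2\big|\le2\ell|e|.$$

So $\{w<1\}$ lies between $B_{1/R}$ and $B_R$, with $R=4\ell+2$. By (9) and (F3), $\Phi$ is strictly convex and $\nabla\Phi$ is locally Hölder. Therefore $g=\sigma/\rho_0(\nabla\Phi)$ is locally Hölder.

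After enlarging $\Lambda$, Theorem 3.3 applies with $g_0=g(y_0)$. It gives $0\le w(e)\le C|e|^2$, locally uniformly in $y_0$. Thus $\Phi\in C^{1,1}_{\rm loc}$. The lower bound in (5) follows from $m\ge\Lambda^{-1}$. Since $\Phi$ is superlinear, $\nabla\Phi$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^d$, and its inverse is $G$.

**Part 2.** Define

$$F_t(y)=y+\frac{T-t}\lambda\nabla\phi(y)=\frac tT\,y+\Big(1-\frac tT\Big)\nabla\Phi(y).$$

These maps are gradients of convex functions and move points by at most $\ell$. By (5), they are locally bi-Lipschitz homeomorphisms, uniformly in $t\in[0,T]$. The minimizer defining $U(x,t)$ is $y=F_t^{-1}(x)$, which is locally Lipschitz in $(x,t)$. The envelope theorem gives

$$\nabla U(x,t)=\nabla\phi(y),\qquad\partial_tU(x,t)=\frac{|\nabla\phi(y)|^2}{2\lambda}.$$

This proves both the regularity of $U$ and the equation. Finally, $\partial_tF_t=v(F_t,t)$. So the flow of $v$ is $F_t\circ G$, which moves $x$ to $G(x)$ at constant velocity.

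**Part 3.** The constant in Part 1 depends only on $d$, an upper bound for $\ell$, and the Lipschitz norms of $\log\rho_0$ and $\log\sigma$. We bound these independently of $L$ and $\tau$.

Comparing the minimizer $G(x)$ with its integer translates gives $|G(x)-x|\le\sqrt d/2$. Hence $\ell\le\sqrt d/2$.

By (4), $\phi(Z)\le\phi(X)$. Thus $\sigma(\phi>t)\le\rho_0(\phi>t)$ and $\sigma(\phi<t)\ge\rho_0(\phi<t)$ for every $t$. Letting $t$ tend to $\max\phi$ and to $\min\phi$ shows that $r(\phi)$ takes values in

$$\mathcal I=[\min(\rho_0/\pi),\ \max(\rho_0/\pi)].$$

It remains to bound $\operatorname{Lip}(\phi)$. Let $O=\{|\nabla\phi|<L\}$. No point of $O$ belongs to a pair $y\succeq z$ with $y\ne z$. So (6) and (F3) give

$$\rho_T=\sigma,\qquad\Phi\in C^2,\qquad\det D^2\Phi=g\qquad\text{in }O.\tag{17}$$

Set

$$a=\max_{t\in\mathcal I}tf''(t),\qquad L_0=a\big(\operatorname{Lip}(\log\rho_0)+\operatorname{Lip}(\log\pi)\big).$$

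Then $(\log r)'\ge1/a$ on the range of $\phi$. Suppose that $L_0<L'<\operatorname{Lip}(\phi)$. By periodicity, $\phi(y)-\phi(z)-L'|y-z|$ attains a positive maximum at some $y\ne z$. There $\nabla\phi(y)=\nabla\phi(z)$ has norm $L'<L$, so $y,z\in O$.

Translating the two points together gives $D^2\Phi(y)\le D^2\Phi(z)$, and hence $g(y)\le g(z)$. On the other hand, $\nabla\Phi(y)-\nabla\Phi(z)=y-z$ and $g=r(\phi)\pi/\rho_0(\nabla\Phi)$, so

$$\log g(y)-\log g(z)\ge\frac{L'-L_0}a|y-z|>0.$$

This contradiction proves $\operatorname{Lip}(\phi)\le L_0$. Hence $\log\sigma$ is uniformly Lipschitz and (5) is uniform. The bound on the velocity follows from

$$Dv=-\frac1T(H-I)\Big(\frac tTI+\Big(1-\frac tT\Big)H\Big)^{-1},\qquad H=D^2\Phi\circ F_t^{-1}.\qquad∎$$

**Remark 3.1 (Huber potentials are $C^{1,1}$).** Let $h(e)=\min_{e'}\{|e'|^2/(2\tau)+L|e-e'|\}$ be the Huber cost. Let $\rho_0,\sigma\in\mathcal P_1(\mathbb R^d)$ have arbitrary regular densities, and let $(u,-\phi)$ be $h$-conjugate Kantorovich potentials for them. Then $u,\phi\in C^{1,1}_{\rm loc}$.

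Indeed, $\phi$ is $L$-Lipschitz, so $u=Q\phi$. Given an optimal coupling $(X,Z)$, let $Y$ be the point of $[X,Z]$ at distance $\min\{L\tau,|X-Z|\}$ from $X$. Then

$$Q\phi(X)=\phi(Z)+L|Y-Z|+\frac{|X-Y|^2}{2\tau}\ge\phi(Y)+\frac{|X-Y|^2}{2\tau}\ge Q\phi(X),$$

so $Y=G(X)$ and (4) holds. The proof of Part 1 uses only these facts and the regularity of $\rho_0$ and $\sigma$. This proves the claim for $\phi$, and exchanging the two measures proves it for $u$.

## 4 An active Wasserstein-1 proximal rules out smooth solutions

We now show that better data do not improve Theorem 3.1, and that it cannot hold for singular targets.

**Theorem 4.1 (Optimality of the regularity).**

1. **For analytic data, smoothness forces the proximal to be inactive.** *Let $f$ and the positive densities $\rho_0,\pi$ be real analytic. If $\phi\in C^\infty$, then either $\rho_T=\sigma$ or $\phi$ is a nonconstant affine function. On $\mathbb T^d$ there is a threshold $L_*=L_*(f,\rho_0,\pi,\tau)<\infty$, positive when $\rho_0\ne\pi$, such that*
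$$\phi\in C^\infty\iff\rho_T=\sigma\iff L\ge L_*.$$
*For $L\ge L_*$, the measure $\rho_T$ also minimizes (1) with $D_f$ in place of $D_f^{\Gamma_L}$.*

2. **$C^{1,1}$ cannot be improved to $C^2$.** *On $\mathbb T^d$, let $f(t)=t\log t$ and $\rho_0\equiv1$. Let $\log\pi$ be a constant plus a nonzero sinusoid in $x_1$ of minimal period one. For every $0<L<L_*$, we have $\phi\notin C^2$, and $\rho_T$ has no continuous density.*

3. **Manifold-supported targets collapse a ball.** *Let $\pi$ have compact support $\mathcal M$ of Lebesgue measure zero. Then $G$ maps almost every point of some ball of radius $LT/\lambda$ into $\mathcal M$. In particular, $\rho_T$ is not absolutely continuous.*

*Proof.* **Part 1.** Suppose that $\phi\in C^\infty$, and put

$$q=\rho_T-\sigma=\rho_0(\nabla\Phi)\det D^2\Phi-r(\phi)\pi.$$

By (17), $q$ and all its derivatives vanish on $\overline O$. Suppose that $q(y_0)\ne0$. Then $y_0$ lies in the open set $V=\mathbb R^d\setminus\overline O$, where $|\nabla\phi|=L$.

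Put $n=\nabla\phi(y_0)/L$ and $y(s)=y_0+sn$. Differentiate the eikonal equation once and twice. As long as $y(s)$ stays in $V$, this shows that $\nabla\phi(y(s))=Ln$ and that $M(s)=D^2\phi(y(s))$ solves $LM'=-M^2$. Consequently

$$q(y(s))=\rho_0\big(y(s)+L\tau n\big)\det\big(I+\tau M(s)\big)-r\big(\phi(y_0)+Ls\big)\,\pi(y(s)).$$

Suppose that the line first leaves $V$, in either direction, at a finite parameter $s_*$. The matrix $M$ stays bounded up to $s_*$, so it extends analytically past $s_*$ as a solution of its ODE. The right-hand side is then analytic near the closed interval between $0$ and $s_*$, and vanishes to infinite order at $s_*$. This contradicts $q(y_0)\ne0$.

The whole line therefore lies in $V$, and

$$|\phi(y)-\phi(y_0)-Ls|\le L|y-y_0-sn|\quad\text{for all }y\text{ and }s.$$

Letting $s\to\pm\infty$ gives $\phi(y)=\phi(y_0)+Ln\cdot(y-y_0)$. This cannot happen on the torus. Conversely, if $\rho_T=\sigma$, then $\det D^2\Phi=g$ everywhere, and (F3) with the Schauder bootstrap gives $\phi\in C^\infty$.

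To find the threshold, observe that $\rho_T=\sigma$ implies

$$J(\psi)-J(\phi)\le\int(\psi-\phi)\,d(\rho_T-\sigma)=0$$

for every Lipschitz $\psi$. So $\phi$ is then the unique maximizer $\phi_\infty$ of $J$ over all Lipschitz functions. On the torus this occurs for $L>L_0$, by (17) and the bound $\operatorname{Lip}(\phi)\le L_0$. Since $\phi$ determines both $\rho_T$ and $\sigma$, we have $\rho_T=\sigma$ exactly when $\phi=\phi_\infty$. This holds exactly when $L\ge L_*:=\operatorname{Lip}(\phi_\infty)$.

If $L_*=0$, then $\rho_0=\rho_T=\sigma=\pi$. The last assertion follows because $D_f^{\Gamma_L}\le D_f$, with equality at $\rho_T$ when $\rho_T=\sigma$.

**Part 2.** By uniqueness, $\phi$ depends only on $x_1$, so we work in that variable. Since $\phi\in C^{1,1}$ and $\rho_T=1+\tau\phi''$, the two assertions are equivalent. Suppose that $\phi\in C^2$. Then $\tau\phi''=\sigma-1$ on $\overline O$. Outside $O$ we have $\phi''=0$, because $\phi'$ is extremal there.

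Since $\rho_T\ne\sigma$, the complement of $\overline O$ has a component $(a_0,a_1)$. Its length is less than one, and $\sigma(a_0)=\sigma(a_1)=1$. After a reflection, we may assume that $\phi'=L$ on it.

On this interval $\rho_T=1$. For small $\epsilon$, the set $[a_0,a_0+\epsilon]$ is forward closed and $[a_1-\epsilon,a_1]$ is backward closed. Applying (6) to their products with a unit cube gives $\sigma'(a_0)\ge0$ and $\sigma'(a_1)\ge0$.

If $\sigma'(a_0)>0$, then $\sigma<1$ just to the left of $a_0$. There $\phi''\le0$, so $\phi'\ge L$, contradicting the choice of $a_0$ as an endpoint. Likewise, $\sigma'(a_1)>0$ would give $\phi'\ge L$ just to the right of $a_1$.

Hence $\sigma'$ vanishes at both endpoints and, by Rolle's theorem, at a point between them. But $\sigma'/\sigma=L+(\log\pi)'$ on $[a_0,a_1]$, and this function has at most two zeros in an interval of length less than one. This is a contradiction.

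**Part 3.** Let $z_0$ minimize $\phi$ on $\mathcal M$. Since $Z\in\mathcal M$, (4) gives

$$\phi(z_0)+\frac{|X-Y|^2}{2\tau}\le Q\phi(X)\le\phi(z_0)+\frac{|X-z_0|^2}{2\tau}.$$

Thus $|X-Y|\le|X-z_0|$. If $Y\ne Z$, moving $Y$ towards $Z$ lowers $\phi$ at rate $L$, so the minimality of $Y$ forces $|X-Y|\ge L\tau$. Therefore $Y=Z\in\mathcal M$ almost surely on the event $\{|X-z_0|<L\tau\}$. ∎

**Remark 4.1 (Smooth solutions of the MFG).** Suppose that (2) has a smooth solution on $\mathbb T^d\times[0,T]$. Then $U$ is given by the Hopf–Lax formula, and its flow map $G'$ selects the minimizers. Hence

$$J(U(\cdot,T))=D_f^{\Gamma_L}(G'_\#\rho_0\|\pi)+\frac{\mathbb E|X-G'(X)|^2}{2\tau}\ge\max_{\Gamma_L}J,$$

so $U(\cdot,T)$ is a discriminator in the sense of Lemma 2.1. By Theorem 4.1, the hypothesis of [2, Theorem 4.2] therefore fails for analytic data whenever $L<L_*$. It also fails for every target whose support is Lebesgue-null.

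## 5 Discussion and conclusion

For regular densities, the optimal $\mathcal W_1\oplus\mathcal W_2$ flow is a normalizing flow. Its velocity field is locally Lipschitz, it can be run backwards, and its likelihood is given almost everywhere by the discriminator:

$$\rho_T(y)=\rho_0\big(y+\tau\nabla\phi(y)\big)\det\big(I+\tau D^2\phi(y)\big).$$

On the torus, the conditioning of the generator is bounded in terms of the data, uniformly in the proximal weights. The Wasserstein-1 proximal does cost higher regularity: for analytic data on the torus, the solution stops being smooth as soon as this proximal moves mass. The natural class for the potential in (2) is therefore $C^{1,1}$.

Our constants depend on the dimension, and on $\mathbb R^d$ our estimates are local. We also do not know whether Hölder densities suffice, as they do for the quadratic cost. Theorem 3.3 needs only Hölder continuity, but the comparison (12) along rays uses the Lipschitz hypothesis.
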